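# A Note on Splitting the Sherman-Morrison-Woodbury Formula into Well-Conditioned Rank-One Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a rank-$k$ update of a matrix inverse can be carried out by rank-one steps without passing through an ill-conditioned matrix. Let $A$ and $B$ have all their singular values in $[a,b]$, and let $B-A$ have rank $k$. Over the complex numbers, we show that $k$ rank-one steps lead from $A$ to $B$ with all intermediate singular values in the same interval. Over the reals this fails, and we determine the exact price. With $k$ steps the condition number can be kept below $(3+2\sqrt2)\,b/a$, and with $\lfloor 3k/2\rfloor$ steps nothing is lost. Both bounds are optimal. We also give an inexpensive splitting that loses only a constant factor, and we bound its forward and backward errors.

## 1 Introduction

The Sherman-Morrison-Woodbury (SMW) formula is the standard way to recompute an inverse after a low-rank change; see [6] for a survey. If $A$ and $B=A+UV^*$ are invertible $n\times n$ matrices, and $U,V$ have $k$ columns, then
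$$B^{-1}=A^{-1}-A^{-1}UC^{-1}V^*A^{-1},\qquad C=I+V^*A^{-1}U .$$

Ma, Boutsikas, Ghadiri and Drineas [9], continuing the work of Yip [16] and Ghadiri *et al.* [3], bounded the error of this formula when $A$ and the *capacitance matrix* $C$ are inverted approximately. If $V$ has orthonormal columns, their bounds are controlled by the extreme singular values of the two endpoints $A$ and $B$.

A common alternative never inverts $C$. It applies the rank-one formula $k$ times, and so visits the matrices
$$A_j=A+\sum_{i\le j}u_iv_i^*,\qquad j=0,\dots,k, \tag{1}$$
where $u_i,v_i$ are the columns of $U,V$. Now the endpoints control nothing. If $B$ is obtained from $A=I$ by exchanging two columns, one column at a time, then $A_1$ is singular. However, replacing $(U,V)$ by $(US,VS^{-*})$ for an invertible $S$ changes the $A_j$ and leaves $B$ alone. We therefore ask: *can the update always be factored so that every $A_j$ is as well conditioned as the endpoints?*

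Let $\mathcal K(a,b)$ be the set of matrices whose singular values all lie in $[a,b]$, where $a>0$, and let $\kappa=b/a$. Suppose that $A,B\in\mathcal K(a,b)$ and that $B-A$ has rank $k$. The answer depends on the field.

- **Complex steps (Theorem 4).** Yes. There is a factorization with every $A_j\in\mathcal K(a,b)$.
- **Real steps (Theorem 7).** Not always. For $\mu,\nu\ge1$, one can guarantee a real factorization with every $A_j\in\mathcal K(a/\nu,\mu b)$ if and only if
$$(\mu-1)(\nu-1)\ge2. \tag{2}$$
To stay in $\mathcal K(a,b)$ itself, $\lfloor3k/2\rfloor$ real steps are sufficient and, in the worst case, necessary.

In particular, the best possible guarantees for $k$ steps are
$$\kappa(A_j)\le\kappa\quad\text{over }\mathbb C,\qquad\qquad \kappa(A_j)\le(3+2\sqrt2)\,\kappa\quad\text{over }\mathbb R .$$
Neither depends on $n$ or $k$. Changing the factorization is essential. If the given terms $u_iv_i^*$ may only be reordered and applied in fractions, then the condition number can be forced above $k/8$ even when $A$ and $B$ are orthogonal (Proposition 13).

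Up to a constant factor, a good factorization can be read off from one $k\times k$ Schur decomposition (Theorem 8). Suppose that $A^{-1}$ is known with a small error $\epsilon_1$, and that each scalar denominator is inverted with a small error $\epsilon_2$. Then the $k$ steps have backward error at most
$$6b^2\epsilon_1+80\,b\kappa^2\epsilon_2 \tag{3}$$
(see Corollary 10 for details). In terms of $a$ and $b$, this has the same order as the bound of [9] for the block formula.

Section 2 fixes notation and discusses earlier work. Section 3 contains our bounds and their proofs. Section 4 gives the examples that show tightness, and Section 5 lists open questions.

## 2 Background

### 2.1 Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the two-norm and $\kappa(M)=\|M\|\|M^{-1}\|$, with $\kappa(M)=\infty$ for singular $M$. For positive definite $P$, let $\|x\|_P=(x^*Px)^{1/2}$. The $2\times2$ rotation by the angle $\phi$ is $Q(\phi)$, and $J=Q(\pi/2)$.

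A *chain of length $m$* from $A$ to $B$ is a sequence $A=A_0,\dots,A_m=B$ with $\operatorname{rank}(A_j-A_{j-1})\le1$ for all $j$. It is *minimal* if $m=\operatorname{rank}(B-A)$. The minimal chains are exactly the sequences (1) that come from factorizations $B-A=UV^*$ with $U,V$ of full column rank.

### 2.2 Prior Work

Yip [16] showed that the factorization can be chosen so that $\kappa(C)\le\kappa(A)\kappa(B)$. Ghadiri *et al.* [3] bounded the backward error of the SMW formula by a polynomial in the norms of the data and of the inverses at both endpoints. For sufficiently small errors $\epsilon_1,\epsilon_2$ in the two inversions, Ma *et al.* [9] obtained the backward error bound
$$2\epsilon_1\|A\|^2+4\lambda\epsilon_2(\|C\|+\lambda\epsilon_1)^2,\qquad\lambda=\|U\|\|V\|. \tag{4}$$
Hashemi and Nakatsukasa [7, 8] analyzed the solution of linear systems with a single rank-one update in floating-point arithmetic.

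Breakdown of repeated rank-one updates is a known problem. Pivoting strategies appear in [10, 11]. Slagel [14] splits an offending term into parts and postpones some of it, and this strategy is used in quantum Monte Carlo software [15]. These methods aim to keep the scalar denominators away from zero. The splittings of a rank-$k$ matrix into $k$ rank-one terms are described by Wedderburn's rank reduction formula [1].

The closest results concern the case $a=b$. By the theorem of Cartan, Dieudonné and Scherk [12], an orthogonal matrix $W$ is a product of $\operatorname{rank}(W-I)$ reflections. Glebsky and Rivera [4] record that the unitary group is a geodesic space for the metric $\operatorname{rank}(A-B)$. In their language, Theorem 4 says that every complex $\mathcal K(a,b)$ is geodesic, and Proposition 12 says that the real ones need not be. The group structure behind those results is lost when $a<b$.

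For $a<b$, a natural attempt is to take $V$ orthonormal, as in [16], and to put $C$ in Schur form. Then $A_j^{-1}=A^{-1}-B^{-1}U\Pi_jV^*A^{-1}$ with $\Pi_j=\operatorname{diag}(I_j,0)$, which yields $\kappa(A_j)=O(\kappa^2)$. We are not aware of an earlier dimension-free bound that is linear in $\kappa$.

### 2.3 Two lemmas from prior work

The first lemma is the usual Neumann series estimate [5].

**Lemma 1.** *If $M$ is invertible and $\|M^{-1}\|\|E\|<1$, then $M+E$ is invertible and*
$$\|(M+E)^{-1}-M^{-1}\|\le\frac{\|M^{-1}\|^2\|E\|}{1-\|M^{-1}\|\|E\|}.$$

The second is a special case of an inequality of Scott [13]. Appendix A contains a proof.

**Lemma 2.** *If $v_1,\dots,v_p$ are real unit vectors and $(I-2v_1v_1^T)\cdots(I-2v_pv_p^T)=I$, then their span has dimension at most $p/2$.*

### 2.4 A lemma on pairs of flags

A *pair of flags* in $\mathbb F^k$ consists of subspaces $\mathcal X_0\subset\dots\subset\mathcal X_k$ and $\mathcal H_0\supset\dots\supset\mathcal H_k$ with $\dim\mathcal X_j=j$ and $\dim\mathcal H_j=k-j$. After $j$ steps, our chains will have applied the update on $\mathcal X_j$ and not on $\mathcal H_j$.

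Given $F_1,F_2\in\mathbb F^{k\times k}$, call the index $j$ *exact* if $h^*F_1x=h^*F_2x=0$ for all $h\in\mathcal H_j$ and $x\in\mathcal X_j$. The indices $0$ and $k$ are always exact.

**Lemma 3.** *Let $F_1$ be invertible.*

*(a) If all eigenvalues of $F_1^{-1}F_2$ lie in $\mathbb F$, there is a pair of flags for which every index is exact.*

*(b) If $\mathbb F=\mathbb R$, there is a pair of flags for which at least one of any two consecutive indices is exact.*

*(c) Let $\mathbb F=\mathbb R$, and let $c_1,c_2>0$ satisfy $c_1^2+c_2^2=1$. Suppose that $P_i,R_i$ are positive definite and $|h^TF_ix|\le\|h\|_{P_i}\|x\|_{R_i}$ for all $h,x$ and $i=1,2$. Then the flags in (b) can be chosen so that, for every $j$,*
$$|h^TF_ix|\le c_i\|h\|_{P_i}\|x\|_{R_i}\qquad(h\in\mathcal H_j,\ x\in\mathcal X_j,\ i=1,2).$$

Parts (a) and (b) restate the Schur and real Schur decompositions [5]. Part (c) is the source of the constant in eqn. (2). See Appendix B for the proof.

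## 3 Our Bounds

We treat complex steps, then real steps, then an inexpensive splitting, and finally the effect of approximate inversion.

### 3.1 Complex Steps

#### 3.1.1 Assumptions

We assume only that $A,B\in\mathcal K(a,b)$, and we let $k=\operatorname{rank}(B-A)\ge1$.

#### 3.1.2 The bound

**Theorem 4.** *Over $\mathbb C$, there is a minimal chain from $A$ to $B$ in $\mathcal K(a,b)$.*

Thus any common bound on $\|A\|,\|B\|$, together with any common bound on $\|A^{-1}\|,\|B^{-1}\|$, is inherited by the whole chain.

**Corollary 5.** *For this chain, every Sherman-Morrison denominator satisfies*
$$1/\kappa\le|1+v_j^*A_{j-1}^{-1}u_j|\le\kappa .$$

*Proof.* The denominator is an eigenvalue of $I+A_{j-1}^{-1}u_jv_j^*=A_{j-1}^{-1}A_j$, whose singular values lie in $[1/\kappa,\kappa]$. ∎

#### 3.1.3 Proof of Theorem 4

The following construction works over both fields. After multiplying $A$ and $B$ on the right by a unitary matrix over $\mathbb F$, we may assume that $B-A=UV^*$ with $V=\binom{I_k}{0}$ and $U$ of full column rank.

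Fix $0<a'<a$ and $b'>b$. Put $(s_1,t_1)=(-1,b'^2)$ and $(s_2,t_2)=(1,a'^2)$, and define
$$P_i=s_i(A^*A-t_iI),\qquad R_i=s_i(B^*B-t_iI),\qquad K_i=s_i(A^*B-t_iI).$$
The matrices $P_i,R_i$ are positive definite. The matrix $K_1$ is invertible, because $\|A^*B\|<b'^2$.

Fix $i$, drop it from the notation, and partition all matrices after row and column $k$. Since $A$ and $B$ share their last $n-k$ columns,
$$P_{22}=R_{22}=K_{22},\qquad K_{21}=R_{21}.$$
Let $\hat P,\hat R,\hat K$ be the $k\times k$ Schur complements of the common trailing block. (If $k=n$, these are $P,R,K$ themselves.) For $h,x\in\mathbb F^k$, define the lifts
$$\tilde h=\begin{pmatrix}h\\-P_{22}^{-1}P_{21}h\end{pmatrix},\qquad\tilde x=\begin{pmatrix}x\\-R_{22}^{-1}R_{21}x\end{pmatrix}.$$
They satisfy
$$P\tilde h=\binom{\hat Ph}{0},\qquad R\tilde x=\binom{\hat Rx}{0},\qquad K\tilde x=\binom{\hat Kx}{0}. \tag{5}$$
Note that $\hat P_i,\hat R_i$ are positive definite and that $\hat K_1$ is invertible.

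**Lemma 6.** *Let $\mathcal X,\mathcal H\subset\mathbb F^k$ be subspaces whose dimensions add up to $k$, and suppose that*
$$|h^*\hat K_ix|\le\|h\|_{\hat P_i}\|x\|_{\hat R_i}\qquad(h\in\mathcal H,\ x\in\mathcal X,\ i=1,2). \tag{6}$$
*Then $\mathbb F^k=\mathcal X\oplus\mathcal H$. If $\Pi$ is the projection onto $\mathcal X$ along $\mathcal H$, then $A+U\Pi V^*\in\mathcal K(a',b')$.*

*Proof.* Take $h\in\mathcal H$, $x\in\mathcal X$, and any $z\in\mathbb F^n$ with $V^*z=h+x$. Let $w=Az+Ux$. For fixed $i$, write $z=\tilde h+\tilde x+g$, so that $V^*g=0$ and $w=A(\tilde h+g)+B\tilde x$. By eqns. (5) and (6),
$$\begin{aligned}
s\,(\|w\|^2-t\|z\|^2)&=(\tilde h+g)^*P(\tilde h+g)+\tilde x^*R\tilde x+2\operatorname{Re}\,(\tilde h+g)^*K\tilde x\\
&=\|h\|_{\hat P}^2+\|g\|_P^2+\|x\|_{\hat R}^2+2\operatorname{Re}\,h^*\hat Kx\ \ge\ 0.
\end{aligned}$$
The two values of $i$ give
$$a'\|z\|\le\|Az+Ux\|\le b'\|z\|.$$
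If $x\in\mathcal X\cap\mathcal H$, we may take $h=-x$ and $z=0$. This gives $Ux=0$, hence $x=0$. So the sum is direct, every $z$ has a decomposition as above, and $Az+Ux=(A+U\Pi V^*)z$. ∎

Suppose that two indices $j<l$ of a pair of flags both satisfy eqn. (6), with projections $\Pi_j,\Pi_l$. Then $\Pi_l-\Pi_j$ vanishes on $\mathcal X_j\oplus\mathcal H_l$. Hence the matrices $A_j=A+U\Pi_jV^*$ satisfy
$$\operatorname{rank}(A_l-A_j)\le l-j,\qquad A_0=A,\qquad A_k=B. \tag{7}$$

Now let $\mathbb F=\mathbb C$ and apply Lemma 3(a) to $F_i=\hat K_i$. Every index is exact, and so satisfies eqn. (6). Lemma 6 and eqn. (7) give a chain of length $k$ in $\mathcal K(a',b')$.

Finally, let $a'\uparrow a$ and $b'\downarrow b$. The chains stay bounded, so a subsequence converges. Having rank at most one is a closed condition, so the limit is a chain of length $k$ in $\mathcal K(a,b)$. ∎

### 3.2 Real Steps

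#### 3.2.1 Assumptions

We keep the assumptions of Section 3.1.1. In addition, $A$ and $B$ are real, and we require real chains.

#### 3.2.2 The bound

**Theorem 7.** *(i) If $\mu,\nu>1$ and $(\mu-1)(\nu-1)\ge2$, there is a real minimal chain from $A$ to $B$ in $\mathcal K(a/\nu,\mu b)$.*

*(ii) There is a real chain of length $\lfloor3k/2\rfloor$ from $A$ to $B$ in $\mathcal K(a,b)$.*

The choice $\mu=\nu=1+\sqrt2$ gives $\kappa(A_j)\le(3+2\sqrt2)\kappa$. Propositions 11 and 12 show that neither part can be improved.

#### 3.2.3 Proof of Theorem 7

*Part (i).* Decreasing $\nu$ if necessary, we assume that $\nu=(\mu+1)/(\mu-1)$. We use the construction of Section 3.1.3 with $b'=\mu b$ and $a'=a/\nu$. Set
$$c_1=\frac{\mu^2-1}{\mu^2+1},\qquad c_2=\frac{\nu^2-1}{\nu^2+1}=\frac{2\mu}{\mu^2+1},$$
so that $c_1^2+c_2^2=1$. For all $y,z\in\mathbb R^n$,
$$\begin{aligned}
|y^TK_1z|&\le(\mu^2+1)b^2\|y\|\|z\|,&\qquad\|y\|_{P_1}\|z\|_{R_1}&\ge(\mu^2-1)b^2\|y\|\|z\|,\\
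|y^TK_2z|&\le(1+\nu^{-2})\|Ay\|\|Bz\|,&\qquad\|y\|_{P_2}\|z\|_{R_2}&\ge(1-\nu^{-2})\|Ay\|\|Bz\|.
\end{aligned}$$
Therefore $c_i|y^TK_iz|\le\|y\|_{P_i}\|z\|_{R_i}$. Taking $y=\tilde h$ and $z=\tilde x$, and using eqn. (5), we get
$$c_i|h^T\hat K_ix|\le\|h\|_{\hat P_i}\|x\|_{\hat R_i}\qquad\text{for all }h,x\in\mathbb R^k.$$
So Lemma 3(c) applies to $F_i=c_i\hat K_i$ with the norms given by $\hat P_i,\hat R_i$. After cancelling $c_i$, its conclusion is eqn. (6) at every index. Lemma 6 and eqn. (7) give the chain.

*Part (ii).* By the limiting argument of Section 3.1.3, it suffices to find the chain in an arbitrarily small enlargement of $\mathcal K(a,b)$. We may therefore enlarge the interval slightly each time we use Lemma 6. A chain that is too short can be padded with zero steps.

First let $k=2$ and $\det A\det B<0$. We have
$$K_1=b'^2\left(I-b'^{-2}A^TB\right),\qquad K_2=A^TB\left(I-a'^2(A^TB)^{-1}\right).$$
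Both matrices in parentheses are at distance less than one from $I$, so they have positive determinant. Hence $\det K_1>0>\det K_2$. The trailing blocks are positive definite, so also $\det\hat K_1>0>\det\hat K_2$. The real $2\times2$ matrix $\hat K_1^{-1}\hat K_2$ has negative determinant, and thus real eigenvalues. Lemma 3(a) and Lemma 6 give a real chain of length two.

Next let $k=2$ and $\det A\det B>0$. Choose a unit vector $d$ in the range of $B-A$, and step to $A'=(I-2dd^T)A$. This preserves the singular values and reverses the sign of the determinant. The range of $B-A'=B-A+2dd^TA$ lies in the range of $B-A$. So $B-A'$ has rank at most one, or else the previous case applies. In total, three steps suffice.

For general $k$, apply Lemma 3(b) to $F_i=\hat K_i$, and use Lemma 6 at the exact indices only. Successive exact indices differ by one or two, and at most $\lfloor k/2\rfloor$ of these gaps equal two. By eqn. (7) and the cases above, a gap of one costs one step, and a gap of two costs at most three. The total is at most $k+\lfloor k/2\rfloor$. ∎

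### 3.3 An Inexpensive Splitting

The chains above involve Schur complements of $n\times n$ matrices, which cost as much as inverting $B$. If we accept a constant factor, a $k\times k$ computation is enough.

#### 3.3.1 Assumptions

Let $A$ and $B=A+UV^*$ be invertible. Let $U$ have full column rank and $V$ orthonormal columns; the latter is arranged by a thin QR factorization. Define
$$C=I+V^*A^{-1}U,\qquad G=(V^*A^{-1})(V^*A^{-1})^*.$$
Set $\gamma=1$ if $\mathbb F=\mathbb C$, and $\gamma=2+\sqrt2$ if $\mathbb F=\mathbb R$.

#### 3.3.2 The bound

**Theorem 8.** *There is an invertible $S\in\mathbb F^{k\times k}$, depending only on $C$ and $G$, such that the chain of the factorization $(US,VS^{-*})$ satisfies*
$$\|A_j\|^2\le\gamma\left(\|A\|^2+\|B\|^2\right),\qquad\|A_j^{-1}\|^2\le\gamma\left(\|A^{-1}\|^2+\|B^{-1}\|^2\right),$$
*and such that $\|US\|\|VS^{-*}\|\le\gamma\|B-A\|$. Over $\mathbb C$, any unitary $S$ for which $S^*G^{-1}CS$ is upper triangular has these properties.*

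In the complex case, the cost is $k$ solves with $A^*$, one $k\times k$ Schur decomposition, and $O(nk^2)$ further operations. In the real case, one also solves the planar problem of Appendix B for each $2\times2$ block of the real Schur form.

#### 3.3.3 Proof of Theorem 8

Let $c=0$ over $\mathbb C$ and $c=1/\sqrt2$ over $\mathbb R$, so that $\gamma=1/(1-c)$. Apply Lemma 3 to $F_1=I$ and $F_2=G^{-1}C$. Over $\mathbb R$, use part (c) with $P_1=R_1=I$, $P_2=G^{-1}$, $R_2=C^*G^{-1}C$ and $c_1=c_2=c$; its hypothesis is the Cauchy-Schwarz inequality. In both cases, for $h\in\mathcal H_j$ and $x\in\mathcal X_j$,
$$|h^*x|\le c\|h\|\|x\|,\qquad|h^*G^{-1}Cx|\le c\,\|G^{-1/2}h\|\,\|G^{-1/2}Cx\|. \tag{8}$$
In particular, $\mathcal X_j\cap\mathcal H_j=\{0\}$.

Let the $j$-th column of $S$ be a unit vector in $\mathcal X_j\cap\mathcal H_{j-1}$. Then the first $j$ columns of $S$ span $\mathcal X_j$, and the others span $\mathcal H_j$. The chain of $(US,VS^{-*})$ is therefore $A_j=A+U\Pi_jV^*$, where $\Pi_j$ projects onto $\mathcal X_j$ along $\mathcal H_j$. Over $\mathbb C$, the leading and trailing columns of any Schur basis of $G^{-1}C$ give flags satisfying eqn. (8), so that basis can serve as $S$.

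Columns on opposite sides of an exact index are orthogonal. So $S^*S$ is block diagonal, with blocks of order at most two, unit diagonal, and off-diagonal entries of modulus at most $c$. Hence $\kappa(S)\le\sqrt{(1+c)/(1-c)}\le\gamma$. Since $\|U\|=\|B-A\|$, the bound on the factors follows.

For the bounds on $A_j$, we use the implication
$$|y_1^*y_2|\le c\|y_1\|\|y_2\|\quad\Longrightarrow\quad\|y_1\|^2+\|y_2\|^2\le\gamma\|y_1+y_2\|^2. \tag{9}$$
Let $z\in\mathbb F^n$ and $w=A_jz$, and write $V^*z=h+x$ with $h\in\mathcal H_j$ and $x\in\mathcal X_j$. Put $z_2=Vx$ and $z_1=z-z_2$. Then $w=Az_1+Bz_2$ and $V^*z_1=h$. By eqn. (8), the pair $z_1,z_2$ satisfies the hypothesis of eqn. (9). The Cauchy-Schwarz inequality gives $\|w\|^2\le\gamma(\|A\|^2+\|B\|^2)\|z\|^2$.

For the inverse, let $W=A^{-*}VG^{-1/2}$. It has orthonormal columns, and
$$W^*A=G^{-1/2}V^*,\qquad W^*B=G^{-1/2}CV^*.$$
Put $w_2=WG^{-1/2}Cx$ and $w_1=w-w_2$. Then $W^*w_1=G^{-1/2}h$, so by eqn. (8) the pair $w_1,w_2$ also satisfies the hypothesis of eqn. (9).

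The two identities for $W$ give $V^*A^{-1}w_1=h$ and $V^*B^{-1}w_2=x$. Thus $A_jA^{-1}w_1=w_1$ and $A_jB^{-1}w_2=w_2$. The vector $z-A^{-1}w_1-B^{-1}w_2$ is annihilated by $V^*$ and by $A_j$, hence by $A$, so it is zero. As before, we conclude that $\|z\|^2\le\gamma(\|A^{-1}\|^2+\|B^{-1}\|^2)\|w\|^2$. ∎

### 3.4 Forward and Backward Error Bounds

#### 3.4.1 Assumptions

Let the whole chain (1) lie in $\mathcal K(a,b)$, and let $\kappa=b/a$ and $\lambda\ge\|U\|\|V\|$. We model the computed inverses by
$$Y_0=A^{-1}+E_0,\qquad Y_j=Y_{j-1}-\zeta_jY_{j-1}u_jv_j^*Y_{j-1}+E_j,$$
where $\zeta_j$ approximates the reciprocal of $d_j=1+v_j^*Y_{j-1}u_j$. We assume that
$$\sum_{j=0}^k\|E_j\|\le\epsilon_1,\qquad|\zeta_j-1/d_j|\le\epsilon_2\le\frac1{120\kappa^2},\qquad\delta:=3b^2\epsilon_1+10\lambda\kappa^2\epsilon_2\le\frac a2 .$$
The case $E_1=\dots=E_k=0$ corresponds to the error model of [9]. As in that model, the factors $U,V$ are treated as exact.

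#### 3.4.2 The bound

**Theorem 9.** *Under the assumptions of Section 3.4.1, no $d_j$ vanishes, $Y_k$ is invertible, and*
$$\|Y_k^{-1}-B\|\le\delta,\qquad\|Y_k-B^{-1}\|\le2\delta/a^2 .$$

Together with Theorem 8, this gives a bound whose hypotheses involve the endpoints only.

**Corollary 10.** *Assume only that $A,B\in\mathcal K(a,b)$, and use the complex factorization of Theorem 8. If the quantity in eqn. (3) is at most $a/6$, then it bounds $\|Y_k^{-1}-B\|$.*

*Proof.* The chain lies in $\mathcal K(a/\sqrt2,\sqrt2\,b)$, and we may take $\lambda=2b$. With these parameters, $\delta$ is the quantity in eqn. (3). The hypothesis gives $\delta\le a/(2\sqrt2)$ and $\epsilon_2\le1/(480\kappa^2)$, so Theorem 9 applies. ∎

The real factorization gives the same statement with larger absolute constants. For comparison, when $V$ is orthonormal we have $\|U\|\|V\|\le2b$ and $\|C\|\le\kappa$, and eqn. (4) yields $2b^2\epsilon_1+8b\kappa^2\epsilon_2$ to first order.

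#### 3.4.3 Proof of Theorem 9

As in [3, 9], we view an inexact update as an exact update of a nearby matrix. We show by induction that $Y_j^{-1}=A_j+D_j$, where
$$D_j=\sum_{i=0}^jL_i+\sum_{i=1}^j\eta_iu_iv_i^*,\qquad\|L_i\|\le3b^2\|E_i\|,\qquad|\eta_i|\le10\kappa^2\epsilon_2 .$$
The second sum equals $U\operatorname{diag}(\eta_1,\dots,\eta_j,0,\dots,0)V^*$. Hence every matrix of this form has norm at most $\delta\le a/2$. We also have $b\epsilon_1\le1/6$, so Lemma 1 proves the case $j=0$.

Let $j\ge1$. The number $d_j$ is an eigenvalue of $I+Y_{j-1}u_jv_j^*=Y_{j-1}(A_j+D_{j-1})$. This matrix is invertible and has norm at most $(2/a)(3b/2)$. Thus $0<|d_j|\le3\kappa$. Let $e=\zeta_j-1/d_j$ and
$$\eta_j=\frac{e\,d_j^2}{1-e\,d_j(d_j-1)}.$$
Since $|e\,d_j(d_j-1)|\le12\kappa^2\epsilon_2\le1/10$, we get $|\eta_j|\le10\kappa^2\epsilon_2$.

Substitution gives $(1+\eta_j)(1-\zeta_j(d_j-1))=\zeta_j$. Multiplying out then shows that $Y_j-E_j$ is the inverse of
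$$Y_{j-1}^{-1}+(1+\eta_j)u_jv_j^*=A_j+D_{j-1}+\eta_ju_jv_j^* .$$
This matrix has norm at most $3b/2$, and $(3b/2)\|E_j\|\le1/4$. By Lemma 1, $Y_j^{-1}$ exists and differs from it by a matrix $L_j$ of norm at most $3b^2\|E_j\|$. This completes the induction.

Finally, $\|Y_k-B^{-1}\|\le\|Y_k\|\|D_k\|\|B^{-1}\|\le2\delta/a^2$. ∎

## 4 Tightness of the Bounds

We first show that both parts of Theorem 7 are optimal. We then show that our results fail under two natural restrictions on the steps.

### 4.1 Varying the factorization

#### 4.1.1 The real constant

**Proposition 11.** *Let $\mu,\nu\ge1$ and $(\mu-1)(\nu-1)<2$. There are $a,b$ and real $6\times6$ matrices $A,B\in\mathcal K(a,b)$ with no real minimal chain in $\mathcal K(a/\nu,\mu b)$. Moreover, the constant in $\kappa(A_j)\le(3+2\sqrt2)\kappa$ cannot be lowered.*

*Proof.* For $r\ge1$, let $D=\operatorname{diag}(rI_2,I_2,r^{-1}I_2)$ and
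$$A=D^2,\qquad U=D\begin{pmatrix}-2I_2\\I_2-J\\2J\end{pmatrix},\qquad V=D\begin{pmatrix}I_2\\I_2\\I_2\end{pmatrix},\qquad B=A+UV^T.$$
The capacitance matrix is $C=J$. As $r\to\infty$, we have $r^{-2}B\to\operatorname{diag}(-I_2,0,0)$ and, by the SMW formula, $r^{-2}B^{-1}\to\operatorname{diag}(0,0,-I_2)$. Hence $A,B\in\mathcal K(1/b_r,b_r)$ with $b_r=(1+o(1))r^2$.

Every real factorization of $B-A$ with two columns has the form $(US,VS^{-T})$. So the middle matrix of any real minimal chain is
$$A_1=A+\frac{Uxy^TV^T}{y^Tx}$$
for unit vectors $x,y\in\mathbb R^2$ with $y^Tx\ne0$. Put $p=|y^Tx|$ and $q=|y^TJx|$, so that $p^2+q^2=1$.

The Sherman-Morrison denominator of this step is $y^TJx/y^Tx$, so $A_1$ is singular if $q=0$. Otherwise, the leading $2\times2$ block of $A_1$ and the trailing $2\times2$ block of $A_1^{-1}$ are
$$r^2\left(I-\frac{2xy^T}{y^Tx}\right)\qquad\text{and}\qquad r^2\left(I-\frac{2Jxy^T}{y^TJx}\right).$$
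The first matrix in parentheses has determinant $-1$ and squared Frobenius norm $4/p^2-2$. Its two-norm is therefore $\mu_0=(1+q)/p$. Likewise, the second has two-norm $\nu_0=(1+p)/q$. Both numbers exceed one, and
$$(\mu_0-1)(\nu_0-1)=\frac{1-(p-q)^2}{pq}=2 .$$

If $\|A_1\|\le\mu b_r$ and $\|A_1^{-1}\|\le\nu b_r$, it follows that $(\mu b_r/r^2-1)(\nu b_r/r^2-1)\ge2$. This is false for large $r$. Also $\mu_0\nu_0=3+(\mu_0-1)+(\nu_0-1)\ge3+2\sqrt2$. So $\kappa(A_1)\ge(3+2\sqrt2)r^4$, while $\kappa=(1+o(1))r^4$. ∎

#### 4.1.2 The number of real steps

**Proposition 12.** *For every $k$, there are $b>1$ and real $k\times k$ matrices $A,B\in\mathcal K(1,b)$, with $\operatorname{rank}(B-A)=k$, such that every real chain between them in $\mathcal K(1,b)$ has length at least $\lfloor3k/2\rfloor$.*

*Proof.* Let $l=\lfloor k/2\rfloor$. For $0<\phi<\pi$, let $W_\phi$ be block diagonal with $l$ blocks $Q(\phi)$, followed by a $1$ if $k$ is odd. Take $A=I$ and $B=bW_\phi$ with $b>1$, so that $B-A$ is invertible. Suppose that, for every $b$ and $\phi$, there is a real chain of length $m$ in $\mathcal K(1,b)$. Since shorter chains can be padded, it suffices to show that $m\ge k+l$.

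Write $A_j-A_{j-1}=u_jv_j^T$ with $\|v_j\|=1$, and set $T_j=(A_j^TA_j-I)/(b^2-1)$. The matrices $A_j$ and $A_{j-1}$ agree on $v_j^\perp$. Therefore
$$0\preceq T_j\preceq I,\qquad T_0=0,\qquad T_m=I,\qquad(I-v_jv_j^T)(T_j-T_{j-1})(I-v_jv_j^T)=0. \tag{10}$$

We take two limits, and both preserve eqn. (10). First fix $\phi$, and let $b\downarrow1$ along a sequence for which all $A_j,v_j,T_j$ converge. In the limit the $A_j$ are orthogonal, so each step has the form $A_j=A_{j-1}$ or $A_j=A_{j-1}(I-2v_jv_j^T)$. Since $\operatorname{rank}(W_\phi-I)=2l$, at least $2l$ steps are reflections.

Next let $\phi\downarrow0$ along a sequence for which the set of reflection steps is constant and all $v_j,T_j$ converge. Let $p\ge2l$ be the size of this set. In the limit, the ordered product of the $p$ reflections is $I$. By Lemma 2, the vectors $v_1,\dots,v_m$ span a space of dimension at most
$$p/2+(m-p)\le m-l .$$
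On the other hand, if $x$ is orthogonal to every $v_j$, then eqn. (10) gives $\|x\|^2=x^TT_mx=x^TT_0x=0$. So the $v_j$ span $\mathbb R^k$, and $k\le m-l$. ∎

### 4.2 Restricting the steps

#### 4.2.1 Keeping the given factorization

A strategy that reorders the given terms, or splits them into fractions, visits only matrices of the form
$$M(t)=A+\sum_{i=1}^kt_iu_iv_i^*,$$
and changes one weight $t_i$ at a time. We allow complex weights and any number of steps.

**Proposition 13.** *Let $n=k\ge2$ and $A=I$. Define the orthogonal matrix $B$ by $Be_i=e_{i+1}$ for $i<k$ and $Be_k=-e_1$, and take $U=B-I$, $V=I$. Every finite sequence in $\mathbb C^k$ from $(0,\dots,0)$ to $(1,\dots,1)$ that changes one coordinate at a time contains a point $t$ with $\kappa(M(t))>k/8$.*

The obstruction is in the spirit of the winding number argument of Exel and Loring [2].

*Proof.* Suppose that $\kappa(M(t))\le k/8$ throughout, so in particular $k\ge8$. Let $T=\operatorname{diag}(t)$, so that $M=I-T+BT$, and put $Z=M^{-1}BT$. Up to sign, each $t_i$ is an entry of $M$. Hence $\|BT\|\le\|M\|$ and $\|Z\|\le k/8$.

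Only two permutations contribute to the determinant of $I-T+\omega BT$. Dividing by $\det M$, we get
$$\det\left(I+(\omega-1)Z\right)=1-\tau+\tau\omega^k,\qquad\tau=\frac{\det B\,\prod_it_i}{\det M}. \tag{11}$$
Differentiating at $\omega=1$ gives $\operatorname{tr}Z=k\tau$. A step changes each of $M^{-1}$ and $BT$ by rank at most one. So it changes $Z$ by a matrix of rank at most two and norm at most $k/4$, and it changes $\tau$ by at most $1/2$.

Since $\tau$ goes from $0$ to $1$, at some point $1/4\le\operatorname{Re}\tau\le3/4$. There $1/3\le|(\tau-1)/\tau|\le3$, so $(\tau-1)/\tau=e^\xi$ with $|\xi|\le(\pi^2+\ln^23)^{1/2}<4$. The number $\omega=e^{\xi/k}$ is a zero of eqn. (11), and $|\omega-1|\le2|\xi|/k<8/k$. Thus $I+(\omega-1)Z$ is singular although $\|(\omega-1)Z\|<1$, a contradiction. ∎

#### 4.2.2 Keeping symmetry

If $A$ and $B$ are real symmetric, one may want every $A_j$ to be symmetric. This is free in the positive definite case, but it can square the condition number in the indefinite case.

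**Proposition 14.** *(i) If $aI\preceq A,B\preceq bI$, there is a symmetric minimal chain with $aI\preceq A_j\preceq bI$.*

*(ii) For all $0<a\le b$, there are symmetric $4\times4$ matrices $A,B\in\mathcal K(a/2,2b)$ such that every symmetric minimal chain has $\kappa(A_1)\ge b^2/(4a^2)$.*

*Proof.* (i) Let $b'>b$ and $P=b'I-A$. Write $P^{-1/2}(B-A)P^{-1/2}=\sum_{i=1}^k\theta_iw_iw_i^T$ with orthonormal $w_i$ and decreasing $\theta_i$. Use the steps $\theta_iP^{1/2}w_iw_i^TP^{1/2}$ in this order. Since $B\preceq b'I$, every $\theta_i\le1$, and so $A_j\preceq b'I$. The positive steps come first, so each $A_j$ satisfies $A_j\succeq A$ or $A_j\succeq B$. Now let $b'\downarrow b$ along a convergent subsequence.

(ii) Let $A=b(e_1e_2^T+e_2e_1^T)+a(e_3e_4^T+e_4e_3^T)$. The submatrix of $A^{-1}$ on the indices $\{1,3\}$ is zero. Hence, for every $\Delta$ supported on these indices,
$$(A+\Delta)^{-1}=A^{-1}-A^{-1}\Delta A^{-1}.$$
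In particular, $B=A+b(e_1e_3^T+e_3e_1^T)$ lies in $\mathcal K(a/2,2b)$.

The first step of a symmetric minimal chain is supported on $\{1,3\}$; write it as $b\left(\begin{smallmatrix}p&q\\q&r\end{smallmatrix}\right)$. Both steps have rank one, so $pr=q^2=(1-q)^2$, which gives $pr=1/4$. The $(1,1)$ entry of $A_1$ is $bp$, and the $(4,4)$ entry of $A_1^{-1}$ is $-br/a^2$. Their product has modulus $b^2/(4a^2)$. ∎

## 5 Future Work

First, Theorem 7 settles the two ends of a trade-off over the reals: the optimal loss is $3+2\sqrt2$ with $k$ steps, and it disappears at exactly $\lfloor3k/2\rfloor$ steps. We do not know the optimal loss for the lengths in between, or its exact value for a fixed $\kappa$.

Second, our factorizations mix the columns of $U$ and $V$, which can destroy sparsity. Proposition 13 shows that a loss of order $k$ is unavoidable without mixing. It is open whether reordering and splitting alone can always keep the condition number polynomial in $k$ and $\kappa$.

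Finally, Theorem 9 treats the factors as exact. A full floating-point analysis of the splitting in Theorem 8 would also have to account for the errors made in forming and triangularizing $G^{-1}C$.

## Appendix A. Proof of Lemma 2

Let $W_i$ be the product of the first $i$ reflections, and let $\mathcal V_i=\operatorname{span}(v_1,\dots,v_i)$. The orthogonal matrix $W_{i-1}$ fixes $\mathcal V_{i-1}^\perp$ pointwise. So the row and column spaces of $W_{i-1}-I$ lie in $\mathcal V_{i-1}$. We have
$$W_i-I=(W_{i-1}-I)-2(W_{i-1}v_i)v_i^T .$$
If $v_i\notin\mathcal V_{i-1}$, then also $W_{i-1}v_i\notin\mathcal V_{i-1}$, and the rank goes up by one. This happens for exactly $d=\dim\mathcal V_p$ indices. At each of the other $p-d$ indices, the rank goes down by at most one. Hence $0=\operatorname{rank}(W_p-I)\ge d-(p-d)$. ∎

## Appendix B. Proof of Lemma 3

Let $T=F_1^{-1}F_2$. If $\mathcal X_j$ is invariant under $T$, then $F_2\mathcal X_j\subset F_1\mathcal X_j$. So the choice $\mathcal H_j=(F_1\mathcal X_j)^\perp$ makes $j$ exact. When all eigenvalues lie in $\mathbb F$, the Schur decomposition gives nested invariant subspaces of every dimension. This proves (a).

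For (b), the real Schur decomposition gives nested invariant subspaces $\mathcal X_j$ for all $j$ outside a set $\mathcal E\subset\{1,\dots,k-1\}$ that contains no two consecutive integers. For $j\in\mathcal E$, the map induced by $T$ on $\mathcal X_{j+1}/\mathcal X_{j-1}$ has nonreal eigenvalues. Define $\mathcal H_j$ as above for $j\notin\mathcal E$. Any completion to a pair of flags proves (b).

For (c), we choose the completion separately for each $j\in\mathcal E$. The exact indices satisfy the required inequality trivially.

**Reduction to the plane.** The indices $j-1$ and $j+1$ are exact, so the forms $f_i(h,x)=h^TF_ix$ descend to the planes
$$\bar{\mathcal H}=\mathcal H_{j-1}/\mathcal H_{j+1},\qquad\bar{\mathcal X}=\mathcal X_{j+1}/\mathcal X_{j-1}.$$
The form $f_1$ pairs these planes nondegenerately, because $\mathcal H_{j+1}=(F_1\mathcal X_{j+1})^\perp$. Also $f_2(h,x)=f_1(h,Tx)$. Choose a basis of $\bar{\mathcal X}$ in which $T$ acts as a positive multiple of a rotation, and take the $f_1$-dual basis of $\bar{\mathcal H}$. In these coordinates,
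$$f_i(h,x)=\rho_i\,h^TQ(\phi_i)\,x\qquad(i=1,2)$$
for some $\rho_i>0$ and angles $\phi_i$.

The norms $\|\cdot\|_{P_i}$ and $\|\cdot\|_{R_i}$ induce quotient norms on $\bar{\mathcal H}$ and $\bar{\mathcal X}$, by minimizing over cosets. These are given by positive definite $2\times2$ matrices $\bar P_i$ and $\bar R_i$. The hypothesis passes to the quotients, and says that $\|\rho_i\bar P_i^{-1/2}Q(\phi_i)\bar R_i^{-1/2}\|\le1$. Taking determinants,
$$\det\bar P_i\,\det\bar R_i\ge\rho_i^4 . \tag{12}$$

**Choosing the angle between $h$ and $x$.** On the circle $\mathbb R/\pi\mathbb Z$, the set $\{\psi:|\cos(\psi-\phi_i)|\le c_i\}$ is a closed arc of length $2\arcsin c_i$. Since $c_1^2+c_2^2=1$, the two lengths add up to $\pi$. Hence the arcs have a common point $\psi$. For every unit vector $x\in\mathbb R^2$, the vector $h=Q(\psi)x$ then satisfies
$$|f_i(h,x)|\le c_i\rho_i\qquad(i=1,2). \tag{13}$$

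**Choosing $x$.** For unit $x$, let $\Phi_i(x)=\|Q(\psi)x\|_{\bar P_i}\|x\|_{\bar R_i}$. Both $(x,Jx)$ and $(Q(\psi)x,Q(\psi)Jx)$ are orthonormal bases. Hadamard's inequality and eqn. (12) give
$$\Phi_i(x)\,\Phi_i(Jx)\ge\left(\det\bar P_i\,\det\bar R_i\right)^{1/2}\ge\rho_i^2 . \tag{14}$$
The continuous function $\Phi_1(x)-\Phi_1(Jx)$ changes sign when $x$ is replaced by $Jx$, so it has a zero $x_0$. By eqn. (14) with $i=1$, we have $\Phi_1\ge\rho_1$ at both $x_0$ and $Jx_0$. By eqn. (14) with $i=2$, we have $\Phi_2\ge\rho_2$ at one of them. Call that vector $x$, and let $h=Q(\psi)x$. Then eqn. (13) gives
$$|f_i(h,x)|\le c_i\|h\|_{\bar P_i}\|x\|_{\bar R_i}\qquad(i=1,2).$$

Finally, let $\mathcal X_j\subset\mathcal X_{j+1}$ and $\mathcal H_j\subset\mathcal H_{j-1}$ be the preimages of the lines through $x$ and $h$. They have dimensions $j$ and $k-j$. The quotient norm of a coset is at most the norm of any representative, so the inequality in (c) holds on $\mathcal H_j\times\mathcal X_j$. ∎
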